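# Online Stochastic Gradient Descent with Arbitrary Initialization Escapes the Saddle Points of Non-smooth Losses with Nearly Linear Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan and Vershynin showed that online stochastic gradient descent (SGD) solves non-smooth phase retrieval in dimension $d$ from any initialization with $O(d\log d)$ samples. Their proof relies on rotational symmetry. For general problems with discontinuous stochastic gradients, the known bound is about $d^2$, and it requires injected noise. We prove that unmodified SGD needs only $d\operatorname{polylog}(d)$ samples on any strict saddle problem whose stochastic gradient has a smooth mean and a smoothly factorized covariance near the saddles, with noise in the descent directions. No symmetry is required, and individual gradients may jump. For index models whose inputs have a Gaussian component, these conditions hold automatically at non-degenerate weights. As an application, we confirm for every fixed rank, up to logarithmic factors, the conjecture of Tan and Vershynin that their result extends to low-rank matrix sensing. Regularity of the covariance cannot be dropped: without it, even uniformly elliptic Gaussian noise can hold SGD at a saddle for order $d^2$ steps.

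## 1 Introduction

Many estimation problems amount to minimizing a population loss $f:\mathbb R^d\to[0,\infty)$ from a stream of samples. Online SGD does this with the update

$$x_{t+1}=x_t-\eta\,G_t(x_t),\tag{1.1}$$

where $G_0,G_1,\dots$ are independent copies of a random vector field $G$, usually the gradient of the loss on one sample. In high-dimensional statistics, $G$ typically has variance of order one in every direction. Order $d$ samples are then necessary even for convex problems, such as estimating a Gaussian mean. We ask whether saddle points cost more than this.

When $G$ is Lipschitz, they cost only logarithmic factors, provided suitable noise is present [8, 11]. The proofs run two trajectories on the same samples and follow their difference. This fails for losses built from absolute values, maxima or ReLUs, because $G$ is then discontinuous. To our knowledge, the best general bound in that case is due to Jin et al. [11]. It concerns SGD with injected noise and has an extra factor of $d$, which gives $\tilde O(d^2)$ samples in the present scaling.

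Tan and Vershynin [17] obtained $O(d\log d)$ for one such problem, phase retrieval with the amplitude loss. They used rotational symmetry to reduce (1.1) to a Markov chain on a two-dimensional summary state space. They expected their analysis to extend to other single index models, conjectured an extension to low-rank matrix sensing, and hoped that it would inform non-convex optimization in general. Here we show that the phenomenon they found does not depend on symmetry.

### 1.1 Main results

Write $g(x)=\mathbb E\,G(x)$, $\xi(x)=G(x)-g(x)$ and $\Sigma(x)=\mathbb E\,\xi(x)\xi(x)^\top$. Fix $K\ge2$.

**Definition 1.1** (Regular point). A point $x$ is *$K$-regular* if (R1)–(R3) hold on the ball of radius $1/K$ around $x$, and (R4) holds at $x$.

- **(R1)** $f$ is $C^4$, $g=\nabla f$, and $\|D^jg\|\le K$ for $j=1,2,3$.
- **(R2)** $\Sigma=AA^*$, where $A$ is a $C^3$ family of operators from a separable Hilbert space to $\mathbb R^d$, and $\|D^jA\|\le K$ for $j=0,1,2,3$.
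- **(R3)** $\|\langle\xi,v\rangle\|_{L^8}\le K$ for all unit vectors $v$.
- **(R4)** $-\langle v,\nabla^2f\,v\rangle\le K\big(\langle v,\Sigma v\rangle^{1/2}+\|g\|\big)$ for all unit vectors $v$.

Only the first two moments of $G(x)$ have to vary continuously with $x$. If $\Sigma$ is uniformly elliptic with three bounded derivatives, then (R2) holds with $A=\Sigma^{1/2}$, and (R4) follows from (R1), after enlarging $K$.

**Assumption 1.2.** The following hold at every point $x$ of a Borel set $\mathcal D\subset\mathbb R^d$.

- **(A)** (Descent) $f(y)\le f(x)+\langle g(x),y-x\rangle+\frac K2\|y-x\|^2$ for all $y$.
- **(B)** (Noise level) $\mathbb E\|\xi(x)\|^2\le Kd\,(1+\|g(x)\|^2)$.
- **(C)** (Strict saddles) Either $\|g(x)\|\ge1/K$, or $x$ is $K$-regular and $\lambda_{\min}(\nabla^2f(x))\le-1/K$.

One should think of $\mathcal D$ as the set of points that are not yet approximate solutions.

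**Theorem 1.3** (Main result). *There is a universal constant $C_0$ with the following property. Suppose Assumption 1.2 holds. Let $\eta\le1/e$, set $M=K\log(1/\eta)$, and suppose $\eta d\le M^{-C_0}$. Then for every $x_0$, the first time $\tau$ at which (1.1) is outside $\mathcal D$ satisfies*

$$\mathbb E\,\tau\le\frac{(1+f(x_0))\,M^{C_0}}{\eta}.$$

For the applications, set

$$\eta_d=\frac1{d\log^{C_0+1}d},\qquad T_d=d\log^{2C_0+2}d.$$

If $K$ and $f(x_0)$ are bounded and the parameter has dimension $O(d)$, then the step size $\eta_d$ gives $\mathbb E\tau=o(T_d)$.

Our first application is to index models. Let $f(W)=\mathbb E\,\ell(W^\top a,y)$ for $W\in\mathbb R^{d\times k}$, and let $G(W)=a\,\psi(W^\top a,y)^\top$. We assume the following, for some constant $B$.

- The loss $\ell(u,y)\ge0$ is locally Lipschitz in $u$, and $\psi=\nabla_u\ell$ for almost every $u$. Also $\ell(0,y)\le B(1+y^2)$ and $\|\psi(u,y)\|\le B(1+\|u\|+|y|)$.
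- The input is $a=\tilde a+\zeta$, where $\zeta\sim\mathcal N(0,\Gamma)$ is independent of $(\tilde a,y)$ and $\|\Gamma\|\le B$.
- The label $y$ and the one-dimensional marginals of $\tilde a$ have subexponential norm at most $B$. Their joint law is otherwise arbitrary.

**Theorem 1.4** (Index models). *Fix $k$, $B$ and $\epsilon>0$, and let $d$ be large enough. From any initialization, SGD with step size $\eta_d$ reaches, in expected time at most $T_d$, a point $W$ satisfying one of the following:*

1. *$\|\nabla f(W)\|_F\le\epsilon$ and $\nabla^2f(W)\succeq-\epsilon I$;*
2. *$\|W\|_F>1/\epsilon$ or $\lambda_{\min}(W^\top\Gamma W)<\epsilon$.*

This covers, for example, training the first layer of a bounded-width ReLU network on subexponential data with Gaussian input noise. Some degeneracy alternative is unavoidable, since two identical neurons remain identical under SGD. For a Gaussian single index model with signal $x^*$, take $\Gamma=\operatorname{Cov}(a\mid\langle a,x^*\rangle)$. Then $x^\top\Gamma x$ is the squared distance from $x$ to the line spanned by $x^*$, in the metric given by $\operatorname{Cov}(a)$.

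Our second application is to matrix sensing. We observe $a\sim\mathcal N(0,S)$ and $b=\|V^\top a\|$, where $V\in\mathbb R^{d\times k}$ is unknown. SGD on the amplitude loss $\frac12(\|U^\top a\|-b)^2$ reads

$$U_{t+1}=U_t+\eta\Big(\frac{b_t}{\|U_t^\top a_t\|}-1\Big)a_ta_t^\top U_t.\tag{1.2}$$

For $k=1$ this is the update studied in [17]. Write $\operatorname{dist}(U,V)=\min_{O\in O(k)}\|U-VO\|_F$.

**Theorem 1.5** (Low-rank matrix sensing). *Fix $k\ge1$, $B\ge1$ and $p>0$, and let $d$ be large enough. Suppose all singular values of $S$, $V$ and $U_0$ lie in $[1/B,B]$, and run (1.2) with $\eta=\eta_d$. With probability at least $1-p$, there is a time $T\le T_d$ such that*

$$\operatorname{dist}(U_t,V)^2\le(1-c\eta)^{t-T}\qquad\text{for all }t\ge T,$$

*where $c=c(k,B)>0$.*

The initialization may be exactly orthogonal to the signal. It must have full column rank, because (1.2) never increases rank.

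Finally, some quantitative regularity of the covariance is necessary.

**Theorem 1.6** (A trap). *There are universal constants $K,c,C$ such that for every odd $d\ge3$ and every $\eta\le c/d$, there is an instance with the following properties.*

1. *The noise is Gaussian, $\frac14I\preceq\Sigma\preceq2I$, and $\Sigma$ is smooth and $C/(\eta d)$-Lipschitz.*
2. *Assumption 1.2 holds on the unit ball $\mathcal D$, except for the bounds on the derivatives of $A$.*
3. *For some $x_0$, we have $\mathbb P\{\tau\le t\}\le Ct/d^2$ for all $t$.*

These results have limits. The exponent $C_0$ is not optimized, so for isotropic phase retrieval we recover [17] only up to logarithmic factors. We also use one more derivative of $f$ than [11], and our dependence on the accuracy is an unspecified polynomial.

### 1.2 Related work

#### 1.2.1 Escaping saddle points

Polynomial bounds for SGD go back to Ge et al. [9]. Daneshmand et al. [5] replaced injected noise by a variance condition in the direction of negative curvature, of which (R4) is a variant. Both bounds have a higher power of $d$ than that of [11].

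The hypotheses closest to ours are those of Vlaski and Sayed [20], who assume a Hölder covariance and noise in the descent directions. Their analysis is for sufficiently small steps and does not give a nearly linear dependence on $d$.

#### 1.2.2 Index models and matrix sensing

Ben Arous, Gheissari and Jagannath [2, 3] developed the summary statistic approach much further. Theorem 1.4 is consistent with their lower bounds for information exponent at least three, where the uninformative critical points are not strict saddles. For matrix sensing, [13] analyzes gradient descent after a spectral initialization, and [7] analyzes a modified SGD from a random start. The amplitude loss of higher rank is studied through Bures–Wasserstein geometry in [14].

#### 1.2.3 Gaussian approximation

We use Lindeberg's replacement method in the form familiar from weak error estimates for Euler schemes [15]. Gaussian approximations of stochastic gradient methods appear in [6, 12]. Our task is to keep the approximation valid while the dynamics amplify errors by a factor of about $\sqrt d$.

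Several other ingredients are borrowed. Uniform smoothness of Schatten norms was applied to random matrix products in [10]. The conversion of distance travelled into descent follows [11]. The Paley–Zygmund step and the final supermartingale argument follow [16, 17].

### 1.3 Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a linear or multilinear map. We write $\|\cdot\|_p$ for the Schatten $p$-norm, $\|\cdot\|_F=\|\cdot\|_2$, and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. Matrix parameters are treated as vectors with the Frobenius norm. We set $\hat u=u/\|u\|$. The constants $C,c>0$ may change between occurrences. They are universal except in Sections 7 and 8 and Appendix B, where they may depend on the fixed parameters but never on $d$. Standard Gaussian inequalities can be found in [4].

## 2 Outline of proof

### 2.1 The difficulty

This subsection is heuristic and is not used later. Over $1/\eta$ steps, the noise moves an unstable coordinate by about $\sqrt\eta$. Escape requires this small displacement to be amplified.

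Over the same period, the noise in all directions together has squared length about $\eta d$. Through the third derivatives of $f$, it exerts a force of order $\eta d$ on the unstable coordinate. Treating this force as an error requires $\eta d\ll\sqrt\eta$, that is, $\eta\ll d^{-2}$. Theorem 1.6 shows that the force can really cancel the instability.

We therefore keep the force, and compare SGD with a Gaussian chain having the same state-dependent mean and covariance. The Gaussian chain depends smoothly on its starting point, although SGD does not. All differentiation will be done on the Gaussian side.

### 2.2 Parameters

Note that $M\ge K\ge2$ and $M\ge\log d$. Set

$$R=M^{-c_1},\qquad\kappa=M^{-c_2},\qquad r=\frac{\kappa}{100M^3},\qquad N=\lceil M/\eta\rceil.$$

We choose $c_1$ large, then $c_2$ large given $c_1$, and finally $C_0$ large given both. We write $X\lesssim Y$ if $X\le M^CY$, where $C$ may depend on $c_1$ but not on $c_2$ or $C_0$.

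The main step is the following local statement.

**Theorem 2.1** (Escape from one saddle). *Let $x$ be $K$-regular, with $\lambda_{\min}(\nabla^2f(x))\le-1/K$ and $\|g(x)\|\le1/(2M^2)$. With probability at least $1/16$, SGD started at $x$ leaves the ball of radius $r$ around $x$ within $N$ steps.*

### 2.3 The Gaussian comparison chain

Translate so that $x=0$. Let $H=\nabla^2f(0)$, $P=I-\eta H$ and $\lambda=\|P\|$. Then $P\succeq I/2$ and $1+\eta/K\le\lambda\le1+\eta K$.

Fix a smooth radial function $\chi$ with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$, with derivatives bounded independently of $d$. Put

$$\pi(y)=\chi(y/R)\,y,\qquad e(y)=g(\pi(y))-H\pi(y),\qquad\tilde A(y)=A(\pi(y)).$$

Since $\|\pi\|\le2R$ and $\|D^j\pi\|\le CR^{1-j}$, we have on all of $\mathbb R^d$

$$\begin{gathered}\|De\|\le CKR,\qquad\|\tilde A-A(0)\|\le2KR,\qquad\|\tilde A\|+\|D\tilde A\|\le CK,\\ \|D^je\|+\|D^j\tilde A\|\lesssim1\quad(j=2,3).\end{gathered}\tag{2.1}$$

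The localized chain

$$X_{t+1}=PX_t-\eta\,e(X_t)-\eta\,\xi_t(\pi(X_t)),\qquad X_0=0,$$

agrees with SGD until it leaves the ball of radius $R$. The comparison chain is

$$Y_{t+1}=PY_t+\eta F_t(Y_t),\qquad F_t(y)=-e(y)+\tilde A(y)Z_t.$$

Here the $Z_t$ are independent standard (cylindrical) Gaussian vectors on the Hilbert space in (R2). Derivatives of $F_t$ are defined by differentiating $e$ and $\tilde A$.

### 2.4 The time horizon

There may be one unstable direction or order $d$ of them, with different growth rates. To handle all cases together, we use the horizon

$$n=\min\{t:\ \eta\|P^t\|_F^2\ge\kappa^2\}.$$

Since $e^{\eta t/K}\le\|P^t\|_F^2\le de^{2\eta Kt}$, and $\eta d$ is much smaller than $\kappa^2$, we have

$$\frac1{\eta K}<n\le N\le\frac{2M}\eta,\qquad\quad\lambda^t\le\|P^t\|_F\le\frac{2\kappa}{\sqrt\eta}\quad(t\le n).\tag{2.2}$$

### 2.5 Outline for rest of paper

Section 3 bounds the Jacobian of the comparison chain. Section 4 shows that $X_n$ and $Y_n$ are close in distribution at scale $r$. Section 5 proves a small ball estimate for $Y_n$, and with it Theorem 2.1. Sections 6 to 9 prove Theorems 1.3 to 1.6 in order.

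## 3 Uniform control over the Jacobian

For any starting point $Y_0$, define

$$J_0=I,\qquad J_{t+1}=(P+\eta DF_t(Y_t))J_t.$$

Bounding $\|J_t\|_F$ through the operator norm could lose a factor of $\sqrt d$. We avoid this by letting the Schatten exponent decrease with time.

**Lemma 3.1** (Frobenius bounds for the Jacobian). *For every $Y_0$ and $t\le n$,*

$$\big(\mathbb E\|J_t\|_F^8\big)^{1/8}\le\frac{C\kappa}{\sqrt\eta},\qquad\quad\|\mathbb EJ_t-P^t\|_F\le\frac{CM^2R\,\kappa}{\sqrt\eta}.$$

*Proof.* For $p\ge2$ and matrices $X,W$, the inequality of Ball, Carlen and Lieb [1] gives

$$\|X+W\|_p^2+\|X-W\|_p^2\le2\|X\|_p^2+2(p-1)\|W\|_p^2.$$

Let $L_X$ be the derivative of $\|\cdot\|_p^2$ at $X$. By convexity, $\|X-W\|_p^2\ge\|X\|_p^2-L_X(W)$. Therefore

$$\|X+W\|_p^2\le\|X\|_p^2+L_X(W)+2p\|W\|_p^2,\qquad|L_X(W)|\le2\|X\|_p\|W\|_p.\tag{3.1}$$

Write $DF_s(Y_s)P^{-1}=E_s+\Xi_s$, where $E_s$ comes from $e$ and $\Xi_s$ from $\tilde A$. Given the past, $E_s$ is fixed and $\|E_s\|\le CKR$. The matrix $\Xi_s$ is centered Gaussian, and $\langle u,\Xi_sv\rangle$ has variance at most $CK^2$ for unit $u,v$. A union bound over nets of the sphere gives $\|\Xi_s\|_{L^8}\le CK\sqrt d$, conditionally on the past.

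Let $2\le p\le p_0:=3+\log d$. Apply (3.1) with $X=(I+\eta E_s)PJ_s$ and $W=\eta\,\Xi_sPJ_s$ to get

$$\|J_{s+1}\|_p^2\le(1+CKR\eta)^2\,\|PJ_s\|_p^2\,\big(1+\omega_s+2p\eta^2\|\Xi_s\|^2\big),$$

where $\omega_s$ is conditionally centered and $|\omega_s|\le2\eta\|\Xi_s\|$. Raise this to the fourth power and take expectations. The term linear in $\omega_s$ vanishes, so

$$\big(\mathbb E\|J_{s+1}\|_p^8\big)^{1/8}\le\big(1+CKR\eta+Cp_0K^2\eta^2d\big)\big(\mathbb E\|PJ_s\|_p^8\big)^{1/8}.\tag{3.2}$$

By the choice of parameters, the prefactor is at most $1+1/N$.

The case $t=0$ of the lemma follows from (2.2), so fix $1\le t\le n$. Define $q$ and $p_s$ by

$$\frac tq=\frac12-\frac1{p_0},\qquad\frac1{p_s}=\frac1{p_0}+\frac sq.$$

Then $p_t=2$ and $q\ge2t$, so that $\|P\|_q^t\le\|P\|_{2t}^t=\|P^t\|_F$. Hölder's inequality gives $\|PJ_s\|_{p_{s+1}}\le\|P\|_q\|J_s\|_{p_s}$, and $\|I\|_{p_0}=d^{1/p_0}\le3$. Iterating (3.2) yields

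$$\big(\mathbb E\|J_s\|_{p_s}^8\big)^{1/8}\le C\|P\|_q^s\qquad(s\le t).\tag{3.3}$$

Taking $s=t$ and using (2.2) proves the first claim.

For the second, the Gaussian terms have mean zero, so

$$\mathbb EJ_t-P^t=\eta\sum_{s<t}P^{t-s}\,\mathbb E\big[P^{-1}E_sP\,J_s\big].$$

We have $\frac12=\frac{t-s}q+\frac1{p_s}$ and $\|P^{t-s}\|_{q/(t-s)}=\|P\|_q^{t-s}$. By Hölder's inequality and (3.3), each summand has Frobenius norm at most $CKR\|P^t\|_F$. Now sum over $s$ and use (2.2). ∎

## 4 Replacement argument

Let $v$ be a random vector independent of $\{Z_t\}$. Run the comparison chain from a fixed point $y$ and from $y+v$, using the same $Z_t$. Call the trajectories $Y_t$ and $Y_t'$. Define $v_t=J_tv$, $w_0=0$, and

$$w_{t+1}=Pw_t+\eta DF_t(Y_t)[w_t]+\tfrac\eta2D^2F_t(Y_t)[v_t,v_t],\qquad\rho_t=Y_t'-Y_t-v_t-w_t.$$

Thus $v_t$ is linear in $v$ and $w_t$ is quadratic in $v$, with coefficients independent of $v$.

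For any map $h$ with bounded derivatives of orders one to three, Taylor's theorem gives

$$\begin{aligned}&\big\|h(y+v+w+\rho)-h(y)-Dh(y)[v+w]-\tfrac12D^2h(y)[v,v]\big\|\\&\qquad\le\|Dh\|_\infty\|\rho\|+\|D^2h\|_\infty(\|v\|+\|w\|)\|w\|+\|D^3h\|_\infty\|v\|^3.\end{aligned}\tag{4.1}$$

**Lemma 4.1** (Second order expansion). *If $\|v_t\|_{L^8}\le a$ for all $t\le n$, then for all $t\le n$,*

$$\|w_t\|_{L^4}\lesssim\lambda^ta^2,\qquad\|\rho_t\|_{L^2}\lesssim\lambda^ta^3(1+\lambda^na).$$

*Proof.* We use the discrete Gronwall inequality of Lemma A.1. By (2.1), the sequence $w_t$ satisfies its hypotheses with $\theta_t\lesssim\|v_t\|^2$. Taking $q=4$ gives the first bound.

Applying (4.1) to $e$ and $\tilde A$ shows that $\rho_t$ satisfies the same hypotheses with

$$\theta_t\lesssim\|v_t\|^3+\|v_t\|\|w_t\|+\|w_t\|^2.$$

The first bound gives $\|\theta_t\|_{L^2}\lesssim\lambda^ta^3(1+\lambda^na)$. Apply Lemma A.1 with $q=2$. ∎

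**Lemma 4.2** (Approximation error for the comparison chain). *Let $\varphi(y)=\chi(y/r)$ and $X_0=Y_0=0$. Then*

$$|\mathbb E\varphi(X_n)-\mathbb E\varphi(Y_n)|\le1/64.$$

*Proof.* Let $u_j(y)=\mathbb E[\varphi(Y_j)\mid Y_0=y]$. The difference equals

$$\sum_{t<n}\mathbb E\big[u_{n-t-1}(X_{t+1})-u_{n-t}(X_t)\big].$$

Condition on $X_t$, and set $j=n-t-1$ and $y=PX_t-\eta e(X_t)$. The summand becomes $\mathbb Eu_j(y+v)-\mathbb Eu_j(y+v')$, where

$$v=-\eta\,\xi(\pi(X_t)),\qquad v'=\eta\,\tilde A(X_t)Z.$$

These two vectors have mean zero and the same covariance. Their one-dimensional marginals have $L^8$ norm at most $CK\eta$.

We estimate $\mathbb Eu_j(y+v)$, and the same estimate applies to $v'$. For a fixed matrix $J$, Minkowski's inequality applied to its rows gives $\|Jv\|_{L^8}\le CK\eta\|J\|_F$. By independence and Lemma 3.1, we may take $a\lesssim\kappa\sqrt\eta$ in Lemma 4.1. Together with (2.2), this gives

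$$\|v_j\|_{L^8}\lesssim\kappa\sqrt\eta,\qquad\|w_j\|_{L^4}\lesssim\kappa^3\sqrt\eta,\qquad\|\rho_j\|_{L^2}\lesssim\kappa^4\eta.$$

Since $\|D^i\varphi\|\lesssim\kappa^{-i}$, inequality (4.1) shows that $\mathbb Eu_j(y+v)$ differs from

$$\mathbb E\Big[\varphi(Y_j)+D\varphi(Y_j)[v_j+w_j]+\tfrac12D^2\varphi(Y_j)[v_j,v_j]\Big]\tag{4.2}$$

by $\lesssim\kappa^3\eta+\kappa^2\eta+\eta^{3/2}\lesssim\kappa\eta$. Here $Y$ starts at $y$.

The expression (4.2) depends on $v$ only through its mean and covariance, so it is the same for $v'$. Summing over at most $2M/\eta$ steps gives a total error $\lesssim\kappa$. This is at most $1/64$ when $c_2$ is large. ∎

## 5 Small ball probability argument

**Lemma 5.1** (Anti-concentration of the comparison chain). *If $Y_0=0$, then $\mathbb P\{\|Y_n\|\ge2r\}\ge5/64$.*

*Proof.* We compare the fluctuation of $Y_n$ with the Gaussian vector

$$\mathcal G=\eta\sum_{t<n}P^{n-t-1}A(0)Z_t.$$

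We need no information about $\mathbb EY_n$.

*Step 1: the fluctuation is close to $\mathcal G$.* Let $m_j(y)=\mathbb E[Y_j\mid Y_0=y]$. Lemma 4.1 with deterministic $v\to0$ shows that $m_j$ is differentiable, with $Dm_j=\mathbb EJ_j$.

The sequence $m_{n-t}(Y_t)$ is a martingale. Hence $Y_n-\mathbb EY_n-\mathcal G$ is a sum of $n$ martingale differences. Given the past, the $t$-th difference is the centered value at $Z_t$ of the map

$$z\mapsto m_j\big(PY_t-\eta e(Y_t)+\eta\tilde A(Y_t)z\big)-\eta P^jA(0)z,\qquad j=n-t-1.$$

By Lemma 3.1, (2.1) and (2.2), its derivative has Frobenius norm at most $CM^3R\kappa\sqrt\eta$. The Gaussian Poincaré inequality gives

$$\mathbb E\|Y_n-\mathbb EY_n-\mathcal G\|^2\le CM^7R^2\kappa^2\le r^2/16,\tag{5.1}$$

provided $c_1$ is large.

*Step 2: $\mathcal G$ is large.* By (2.2), there are at least $1/(2\eta M)$ indices $j\ge0$ with $n-1/(\eta K)\le j<n$. For each of them, $\|P^j\|_F^2\ge\kappa^2/(e^2\eta)$.

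The eigenvalues of $H$ above $-1/M$ contribute at most $d(1+\eta/M)^{2n}\le e^4d$ to $\|P^j\|_F^2$. This is less than half of the total. For a unit eigenvector $v$ with any other eigenvalue, (R4) gives

$$\|A(0)^*v\|\ge\frac1{KM}-\|g(0)\|\ge\frac1{2M^2}.$$

Therefore

$$\mathbb E\|\mathcal G\|^2=\eta^2\sum_{j<n}\|P^jA(0)\|_F^2\ge\frac{\kappa^2}{16e^2M^5}\ge64r^2.$$

*Step 3: conclusion.* Since $\mathbb E\|\mathcal G\|^4\le3(\mathbb E\|\mathcal G\|^2)^2$, the Paley–Zygmund inequality gives $\mathbb P\{\|\mathcal G\|\ge4r\}\ge3/16$. One of the vectors $\mathbb EY_n\pm\mathcal G$ is at least as long as $\mathcal G$, and the two have the same law. So

$$\mathbb P\{\|\mathbb EY_n+\mathcal G\|\ge4r\}\ge3/32.$$

By (5.1), the distance from $Y_n$ to $\mathbb EY_n+\mathcal G$ exceeds $2r$ with probability at most $1/64$. ∎

*Proof of Theorem 2.1.* Lemmas 4.2 and 5.1 give

$$\mathbb P\{\|X_n\|\le r\}\le\mathbb E\varphi(X_n)\le\mathbb E\varphi(Y_n)+\tfrac1{64}\le\tfrac{15}{16}.$$

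Since $r\le R$, the chain $X_t$ agrees with SGD up to and including the exit from the ball of radius $r$. ∎

## 6 Descent and proof of Theorem 1.3

Let $\beta=(r/4M)^2$. We claim that for every starting point $x\in\mathcal D$,

$$\|g(x)\|^2+\mathbb E_x\Big[\frac1N\sum_{t<N\wedge\tau}\|g(x_t)\|^2+\beta\,\mathbf 1\{\tau<N\}\Big]\ge\frac\beta{32}.\tag{6.1}$$

If $\|g(x)\|>1/(2M^2)$, the first term suffices. Otherwise Theorem 2.1 applies, by (C). Let $\sigma$ be the exit time from the ball of radius $r$ around $x$. By (R3),

$$\mathbb E\Big\|\eta\sum_{t<\sigma\wedge N}\xi_t(x_t)\Big\|^2\le\eta^2NK^2d\le2M^3\eta d\le\frac{r^2}{128}.$$

So with probability at least $1/16-1/32$, we have $\sigma\le N$ while the noise accounts for a displacement of at most $r/2$. On this event $\eta\sum_{t<N}\|g(x_t)\|\ge r/2$. By Cauchy–Schwarz, $\frac1N\sum_{t<N}\|g(x_t)\|^2\ge\beta$. This proves (6.1).

Fix an integer $m$ and let

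$$\mathcal S=\mathbb E\sum_{t<\tau\wedge(m+N)}\|g(x_t)\|^2.$$

Apply (6.1) at every time $s<\tau\wedge m$, using the Markov property, and sum. At most $N$ of these times satisfy $\tau-s<N$. Hence

$$\frac\beta{32}\,\mathbb E(\tau\wedge m)\le2\mathcal S+\beta N.\tag{6.2}$$

On the other hand, (A) and (B) give, for $x_t\in\mathcal D$,

$$\mathbb E[f(x_{t+1})\mid x_t]\le f(x_t)-\frac\eta2\|g(x_t)\|^2+K^2\eta^2d.$$

Since $f\ge0$, it follows that

$$\mathcal S\le\frac{2f(x_0)}\eta+2K^2\eta d\,\big(\mathbb E(\tau\wedge m)+N\big).$$

For large $C_0$ we have $4K^2\eta d\le\beta/64$. Substituting into (6.2) gives

$$\mathbb E(\tau\wedge m)\le\frac{256f(x_0)}{\beta\eta}+128N.$$

The quantity $1/\beta$ is at most a fixed power of $M$. Letting $m\to\infty$ completes the proof. ∎

## 7 Index models and proof of Theorem 1.4

A change of variables moves the dependence on $W$ out of the discontinuous function $\psi$ and into a Gaussian density. Condition (R4) then becomes an inequality of Cramér–Rao type.

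**Lemma 7.1** (Automatic regularity). *In the setting of Theorem 1.4, every $W$ with $\|W\|_F\le1/\epsilon$ and $W^\top\Gamma W\succeq\epsilon I$ is $K$-regular, for some $K=K(k,B,\epsilon)$.*

*Proof.* Put $Q=W^\top\Gamma W$, $L=\Gamma WQ^{-1}$, $u=W^\top a$ and $a_\perp=a-Lu$. The Gaussian vectors $W^\top\zeta$ and $\zeta-LW^\top\zeta$ are uncorrelated. So, given $\omega=(\tilde a,y,a_\perp)$, the law of $u$ is $\mathcal N(W^\top\tilde a,Q)$.

For $\|X\|_F\le c$, the matrix $T_X=I+X^\top L$ has a bounded inverse, and

$$z:=(W+X)^\top a=T_Xu+X^\top a_\perp.$$

In the coordinates $(z,\omega)$, define

$$u_X=T_X^{-1}(z-X^\top a_\perp),\qquad a_X=a_\perp+Lu_X,\qquad p_X=\frac{\phi_Q(u_X-W^\top\tilde a)}{\det T_X},$$

where $\phi_Q$ is the density of $\mathcal N(0,Q)$. Then $p_X$ is the conditional density of $z$ given $\omega$. In particular, $\ell(\cdot,y)$ is almost surely differentiable at $z$, and dominated convergence gives $g=\nabla f$.

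In the Hilbert space $L^2(dz\otimes\mathbb P_\omega)$, set

$$h_X(\Delta)=\langle\Delta^\top a_X,\psi(z,y)\rangle\sqrt{p_X}.$$

Then $\langle g(W+X),\Delta\rangle=\langle h_X(\Delta),\sqrt{p_X}\rangle$. The formula

$$A(W+X)^*\Delta=h_X(\Delta)-\langle g(W+X),\Delta\rangle\sqrt{p_X}$$

defines an operator with $AA^*=\Sigma$.

The factor $\psi(z,y)$ does not depend on $X$. The derivative of $u_X$ in a direction $X_1$ is $-T_X^{-1}X_1^\top a_X$. Consider any derivative of order at most four of $\sqrt{p_X}$ or $h_X(\Delta)$, in unit directions $X_i$ and with $\|\Delta\|_F=1$. It equals $\sqrt{p_X}$ times a polynomial, with bounded degree and coefficients, in the $k$-dimensional vectors

$$\psi,\qquad u_X,\qquad W^\top\tilde a,\qquad\Delta^\top a_X,\qquad X_i^\top a_X.$$

Under $p_X\,dz\otimes\mathbb P_\omega$, the triple $(a_X,\tilde a,y)$ has the law of $(a,\tilde a,y)$. These vectors therefore have bounded moments of every fixed order, so the derivatives are bounded in $L^2$. Taylor's formula with integral remainder gives (R1) and (R2). The same moment bounds give (R3).

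For (R4), differentiate $\langle g(W+t\Delta),\Delta\rangle$ at $t=0$. The score $s=\partial_t\log p_{t\Delta}|_{t=0}$ has mean zero and bounded variance, and $\partial_ta_{t\Delta}|_{t=0}=-L\Delta^\top a$. Thus

$$\langle\Delta,\nabla^2f(W)\Delta\rangle=\mathbb E\big[\langle\xi(W),\Delta\rangle\,s\big]-\langle g(W),\Delta L^\top\Delta\rangle.$$

Cauchy–Schwarz gives (R4). ∎

*Proof of Theorem 1.4.* Let $\mathcal D$ be the set where both alternatives fail. Lemma 7.1 gives (B) and (C). It also gives (A) for displacements of length at most $1/K$. For longer displacements, (A) follows after enlarging $K$, because $0\le f(W)\le C(1+\|W\|_F^2)$ and both $W$ and $g(W)$ are bounded on $\mathcal D$. Apply Theorem 1.3 in dimension $dk$. ∎

## 8 Low-rank matrix sensing and proof of Theorem 1.5

Write $u=U^\top a$ and $z=V^\top a$. Then $b=\|z\|$ and $G(U)=(\|u\|-b)\,a\hat u^\top$.

Up to a constant, $f$ is the quadratic $\frac12\mathbb E\|u\|^2$ minus the convex function $\mathbb E\,b\|u\|$. So (A) holds at every $U\ne0$. Since $g(U)-SU$ is bounded, (B) holds as well. Moreover,

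$$\langle g(U),U\rangle=\mathbb E\|u\|^2-\mathbb E\,b\|u\|\le C\|U\|_F^2-c\|U\|_F.$$

Hence nonzero points with small gradient are bounded and bounded away from zero.

Two reductions simplify the study of the landscape.

- Replacing $U,V$ by $S^{1/2}U,S^{1/2}V$ makes $a$ standard Gaussian. This changes the constants in Definition 1.1 and (C) by bounded factors.
- After this change, any rotation invariant quantity involving $U$, $V$ and at most five direction matrices may be computed in dimension $7k$. Compactness arguments therefore give constants independent of $d$.

These reductions are not applied to the dynamics.

### 8.1 The population landscape

**Lemma 8.1** (Critical points). *Let $S=I$ and $k\ge2$. Suppose $U\neq0$, $g(U)=0$ and $f(U)>0$, and let $\mathcal R=\operatorname{range}U$. Then:*

1. *$\operatorname{range}V\not\subset\mathcal R$.*
2. *If $U$ has rank $k$, then $\nabla^2f(U)$ has a negative eigenvalue.*
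3. *For every $w\notin\mathcal R$, we have $\mathbb E\big[\frac b{\|u\|}\langle a,w\rangle^2\big]>\|w\|^2$.*

*Proof.* (1) If $V=UX$, then

$$0=\langle g(U),U-UXX^\top\rangle=\mathbb E\,\frac{(\|u\|-b)^2(\|u\|+b)}{\|u\|},$$

which contradicts $f(U)>0$.

For the other parts, write $a=a_{\mathcal R}+a_\perp$. For a unit vector $w\perp\mathcal R$, the function $b$ is convex in the coordinate $\langle a,w\rangle$, and it is not affine if $V^\top w\ne0$. Gaussian integration by parts gives

$$\mathbb E[b\,\langle a,w\rangle^2\mid a_{\mathcal R}]\ge\mathbb E[b\mid a_{\mathcal R}],\quad\text{with strict inequality if }V^\top w\neq0.\tag{8.1}$$

(2) Let $Q=\mathbb E\big[\frac b{\|u\|}(I-\hat u\hat u^\top)\big]$. Integrating by parts in the equation $U=\mathbb E[b\,a\hat u^\top]$ gives

$$U(I-Q)=V\,\mathbb E[\hat z\hat u^\top].$$

If $I-Q$ were invertible, then $U$ and $V$ would have the same range, contradicting (1). So $Q\zeta=\zeta$ for some unit vector $\zeta\in\mathbb R^k$. By (1), there is a unit vector $w\perp\mathcal R$ with $V^\top w\ne0$. By (8.1), the second derivative of $f$ in the direction $w\zeta^\top$ is

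$$1-\mathbb E\Big[\frac{b\,\langle a,w\rangle^2}{\|u\|}\big(1-\langle\zeta,\hat u\rangle^2\big)\Big]<1-\langle\zeta,Q\zeta\rangle=0.$$

(3) If $\dim\mathcal R=1$, the expectation is infinite, because $\mathbb E[b\langle a,w\rangle^2\mid a_{\mathcal R}]$ is continuous and positive at $a_{\mathcal R}=0$.

Otherwise, the symmetric matrix $T=\mathbb E[\frac b{\|u\|}aa^\top]$ is finite and satisfies $TU=U$. So $T$ is the identity on $\mathcal R$ and preserves $\mathcal R^\perp$. By (8.1), it is at least $\mu I$ on $\mathcal R^\perp$, where $\mu=\mathbb E[b/\|u\|]$. It remains to show $\mu>1$.

Write $a_{\mathcal R}=\varrho\,\theta$ in polar coordinates. Then

$$\mathbb E\Big[\frac b{\|u\|}\,\Big|\,\varrho,\theta\Big]=\frac{\mathbb E_{a_\perp}\|V^\top(\theta+a_\perp/\varrho)\|}{\|U^\top\theta\|}.$$

The right side is a convex even function of $1/\varrho$, and it is unbounded by (1). It is thus non-increasing and non-constant in $\varrho$. As $\varrho$ and $\theta$ are independent, it has negative covariance with $\varrho^2$. Hence

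$$\dim\mathcal R=\operatorname{tr}(T|_{\mathcal R})=\mathbb E\big[\varrho^2\,b/\|u\|\big]<\mu\dim\mathcal R.\qquad∎$$

**Lemma 8.2** (Verification of the assumptions). *Fix $\epsilon,\delta>0$. Assumption 1.2 holds, with $K$ independent of $d$, on the set $\{f\ge\epsilon,\ U^\top U\succeq\delta I\}$. If $k=1$, it holds on $\{f\ge\epsilon,\ U\ne0\}$.*

*Proof.* Only (C) remains. By the reductions above, we may take $S=I$. It suffices to prove regularity and negative curvature near each full-rank critical point with $f>0$.

Let $k=1$ and normalize $\|V\|=1$. With $\gamma=\langle\hat U,V\rangle$, the standard formula for $\mathbb E|u||z|$ gives

$$g(U)=U-\frac2\pi\Big(\sqrt{1-\gamma^2}\;\hat U+\arcsin(\gamma)\,V\Big).$$

Apart from $\pm V$, its zeros have $\gamma=0$ and $\|U\|=2/\pi$. There the second derivative of $f$ along $V$ equals $-1$. Regularity follows from Lemma 7.1 with $\Gamma=I-VV^\top$.

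Let $k\ge2$. Lemma 8.1 gives negative curvature and shows that $U$ and $V$ have different ranges. By Lemma B.1, $g$ and $\Sigma$ are $C^3$ nearby. Condition (R3) is clear.

Next we find the kernel of $\Sigma(U)$. The variable $\langle G,\Delta\rangle=(\|u\|-b)\langle\Delta^\top a,\hat u\rangle$ is homogeneous of degree two in $a$. So it has zero variance only if it vanishes almost surely. Since $\|u\|\ne b$ almost surely, this happens exactly when $\Delta U^\top$ is antisymmetric. Equivalently, $\Delta=U\Omega$ with $\Omega$ antisymmetric.

By compactness, the nonzero spectrum of $\Sigma$ lies in some interval $[c,C]$. Integrating along a contour around this interval in the right half-plane gives

$$\Sigma^{1/2}=\frac1{2\pi i}\oint\sqrt s\,(sI-\Sigma)^{-1}ds.$$

Differentiating under the integral proves (R2).

For (R4), write a unit direction as $\Delta=\Delta_1+U\Omega$, with $\Delta_1\perp\ker\Sigma$. Then $\|\Delta_1\|_F\le C\langle\Delta,\Sigma\Delta\rangle^{1/2}$ and $\|\Omega\|\le C$. Differentiating $g(UO)=g(U)O$ in $O\in O(k)$ gives $\nabla^2f(U)[U\Omega]=g(U)\Omega$. These facts imply (R4). ∎

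### 8.2 Uniform control over the rank

The noise degenerates at rank-deficient matrices, so we must show that SGD avoids them.

**Lemma 8.3** (Small singular values do not shrink near saddles). *For each $\epsilon>0$ there is $c_*\in(0,1)$, independent of $d$, with the following property. Suppose $k\ge2$, $U$ has rank $k$, $f(U)\ge\epsilon$ and $\|g(U)\|_F\le c_*$. If $w$ is a left singular vector of $U$ with squared singular value at most $c_*$, then*

$$\mathbb E\Big[\Big(\frac b{\|u\|}-1\Big)\langle a,w\rangle^2\Big]\ge0.$$

*Proof.* Otherwise, take a sequence of counterexamples with $c_*\to0$ along which the singular values of $U$ converge. Let $U'$ be the part of the singular value decomposition whose singular values have nonzero limits. Then $w\perp\operatorname{range}U'$ eventually. So $S^{1/2}w$ is at distance at least $B^{-1/2}$ from the range of $S^{1/2}U'$.

Multiply $U,V,w$ by $S^{1/2}$, rotate them into dimension $7k$, and pass to a subsequential limit. The limit of $U$ is a nonzero critical point with $f\ge\epsilon$, and the limit of $w$ lies outside its range. Fatou's lemma now contradicts Lemma 8.1(3). ∎

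**Lemma 8.4** (Reaching the local basin). *For fixed $\epsilon,p>0$ and large $d$, with probability at least $1-p/2$ we have $f(U_t)\le\epsilon$ for some $t\le T_d$.*

*Proof.* If $k=1$, the iterates are almost surely nonzero. The claim follows from Lemma 8.2, Theorem 1.3 and Markov's inequality.

Let $k\ge2$, and let $\Lambda$ be a large constant. Choose a smooth non-increasing function $\phi$ on $[0,\infty)$ such that

- $\phi=0$ on $[c_*,\infty)$,
- $|t\phi'(t)|\le1$ for all $t$,
- $\phi(\delta)\ge\Lambda$ for some $\delta>0$.

This is possible because $\int_0^{c_*}dt/t$ diverges. Put $\Phi(U)=\operatorname{tr}\phi(U^\top U)$. If $U$ has full rank, with singular values $\sigma_i$ and left singular vectors $w_i$, then

$$-\langle\nabla\Phi,g\rangle=2\sum_i\sigma_i^2\phi'(\sigma_i^2)\,\mathbb E\Big[\Big(\frac b{\|u\|}-1\Big)\langle a,w_i\rangle^2\Big].$$

This is always at most $2kB$. By Lemma 8.3, it is non-positive when $f\ge\epsilon$ and $\|g\|_F\le c_*$. Hence

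$$\Psi=\Phi+\frac{2kB}{c_*^2}f$$

satisfies $\langle\nabla\Psi,g\rangle\ge0$ on $\mathcal D=\{f>\epsilon,\ \Psi<\Lambda\}$.

On $\mathcal D$, the matrix $U$ is bounded and $U^\top U\succeq\delta I$. Lemma 8.2 and Theorem 1.3 give $\mathbb E\tau=o(T_d)$. By (A) and the bound $\|\nabla^2\Phi(U)\|\le C_\Lambda(1+\|U\|_F^2)$, each step from $\mathcal D$ increases $\Psi$ by at most $C_\Lambda\eta^2d$ in expectation. Since $\eta_d^2\,d\,T_d=1$, we get

$$\mathbb P\{\Psi(U_\tau)\ge\Lambda\}\le\frac{\Psi(U_0)+o(1)}\Lambda.$$

Finally, $\Phi(U_0)\le2k\log B$ for every choice of $\Lambda$. So we can make this probability at most $p/4$. Also $\mathbb P\{\tau>T_d\}=o(1)$. Outside these two events, $f(U_\tau)\le\epsilon$ and $\tau\le T_d$. ∎

### 8.3 Linear convergence

*Proof of Theorem 1.5.* Let $D=\operatorname{dist}(U,V)$, and replace $V$ by $VO$ so that $D=\|U-V\|_F$. By [19, Lemma 5.4],

$$\|UU^\top-VV^\top\|_F^2\ge2(\sqrt2-1)\,\sigma_k(V)^2D^2.$$

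For bounded $U$, Cauchy–Schwarz and the equivalence of moments of Gaussian quadratic forms therefore give

$$2f(U)\ge\frac{\big(\mathbb E\,|\|u\|^2-b^2|\big)^2}{\mathbb E(\|u\|+b)^2}\ge cD^2.$$

We also have $|\|u\|-b|\le\|u-z\|$ and

$$0\le b-\langle z,\hat u\rangle=\tfrac b2\|\hat z-\hat u\|^2\le2\|u-z\|^{3/2}b^{-1/2}.$$

Since $\mathbb E\,b^{-3/4}\le C$, Hölder's inequality yields

$$\langle g(U),U-V\rangle=2f(U)+\mathbb E\big[(\|u\|-b)(b-\langle z,\hat u\rangle)\big]\ge cD^2-CD^{5/2}.$$

Furthermore, $\mathbb E\|G(U)\|_F^2\le CdD^2$. So there is a constant $D_*\in(0,1]$ such that, writing $D_t=\operatorname{dist}(U_t,V)$,

$$\mathbb E[D_{t+1}^2\mid U_t]\le(1-c\eta)D_t^2\qquad\text{whenever }D_t\le D_*.$$

Let $T$ be the first time that $f(U_t)\le\epsilon$, so that $D_T^2\le C\epsilon$. From time $T$ on, the process $(1-c\eta)^{-(t-T)}D_t^2$, stopped when $D_t>D_*$, is a non-negative supermartingale. By the maximal inequality, it stays below $D_*^2$ forever with probability at least $1-C\epsilon/D_*^2$. On that event it is never stopped. Choose $\epsilon$ so that $C\epsilon/D_*^2\le p/2$, and apply Lemma 8.4. ∎

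## 9 A trap and proof of Theorem 1.6

The example uses the force described in Section 2.1 as a feedback control. We analyze it on a summary state space, in the manner of [17].

Let $d=2m+1$, $\nu=\eta m$ and $x=(s,y,z)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$. On the ball of radius $2$, set

$$f(x)=C+\tfrac12\big(-s^2+(1+s)\|y\|^2+(1-s)\|z\|^2\big).$$

Extend $f$ by a smooth cutoff to a non-negative function with universally bounded derivatives. On this ball $\partial_s^2f=-1$.

Take a smooth function $h$ with $|h|\le3/4$ and $|h'|\le4/\nu$, such that $h(s)=4s/\nu$ for $|s|\le\nu/8$. Let $G=\nabla f+\xi$, where $\xi$ is centered Gaussian with

$$\Sigma(x)=\operatorname{diag}\big(1,\ (1+h(s))I_m,\ (1-h(s))I_m\big).$$

This gives the first two claims of the theorem.

For the third, define

$$w=\frac1\nu\big(s,\ \|y\|^2-\|z\|^2,\ \|y\|^2+\|z\|^2-\nu\big),$$

and choose $x_0$ with $w_0=0$. While $\|w_t\|\le1/8$, we have $\|x_t\|^2\le2\nu<1$. In this region,

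$$\mathbb E[s_{t+1}\mid x_t]=s_t+\eta\big(s_t-\tfrac12(\|y_t\|^2-\|z_t\|^2)\big),$$

$$\mathbb E[\|y_{t+1}\|^2\mid x_t]=\big(1-\eta(1+s_t)\big)^2\|y_t\|^2+\eta(\nu+4s_t).$$

The formula for $\|z_{t+1}\|^2$ is the same with $s_t$ replaced by $-s_t$. Hence

$$\mathbb E[w_{t+1}\mid x_t]=w_t+\eta Lw_t+O(\eta\nu\|w_t\|+\eta^2),\qquad L=\begin{pmatrix}1&-\frac12&0\\8&-2&0\\0&0&-2\end{pmatrix}.$$

The conditional variances of $s_{t+1}$, $\|y_{t+1}\|^2$ and $\|z_{t+1}\|^2$ are $O(\eta^2)$. So those of the coordinates of $w_{t+1}$ are $O(1/m^2)$.

The upper block of $L$ has trace $-1$ and determinant $2$. All eigenvalues of $L$ therefore have negative real part, and there is a fixed matrix $Q\succ0$ with $L^\top Q+QL=-I$. Put $\mathcal V_t=w_t^\top Qw_t$. For small $\nu$ and $\|w_t\|\le1/8$,

$$\mathbb E[\mathcal V_{t+1}\mid x_t]\le\mathcal V_t-\eta(1-C\nu)\|w_t\|^2+C\eta^2+\frac C{m^2}\le\mathcal V_t+\frac C{m^2}.$$

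Let $\sigma$ be the first time that $\|w_t\|>1/8$. Then $\sigma\le\tau$ and $\mathcal V_\sigma\ge c$. Consequently,

$$c\,\mathbb P\{\tau\le t\}\le\mathbb E\,\mathcal V_{t\wedge\sigma}\le Ct/m^2.\qquad∎$$

## 10 Conclusion and discussion

Discontinuity of the stochastic gradients does not by itself slow SGD down at a saddle point. If their mean and covariance are regular, the noise in the data produces escape after nearly linearly many samples. If the covariance changes quickly, the same noise can delay escape for quadratically many.

### 10.1 Weaker regularity

Theorem 1.6 shows that the step size must be small compared with the scale on which the covariance changes. It does not show that three derivatives are needed. A version of Theorem 1.3 with a Lipschitz Hessian and a Lipschitz covariance would be relevant to ReLU networks in which some neurons are already aligned with the teacher. We do not know whether it holds.

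### 10.2 Growing rank and sample reuse

The constants in Theorem 1.5 come from compactness, so the theorem says nothing about ranks that grow with $d$. All of our results also use fresh samples. This matters for non-smooth losses, where a benign population landscape need not give a benign empirical one [18].

## Appendix A: A recursive inequality

We use the notation of Section 2.

**Lemma A.1** (Discrete Gronwall inequality). *Let $q\in\{2,4\}$, $z_0=0$ and $z_{t+1}=Pz_t+\eta(\alpha_t+\beta_tZ_t)$, where the vector $\alpha_t$ and the operator $\beta_t$ are determined before $Z_t$ is drawn. Suppose that for $t<n$,*

$$\|\alpha_t\|\le CKR\|z_t\|+\theta_t,\qquad\|\beta_t\|\le CK\|z_t\|+\theta_t,\qquad\|\theta_t\|_{L^q}\le\lambda^t\theta.$$

*Then $\|z_t\|_{L^q}\le CM\lambda^t\theta$ for all $t\le n$.*

*Proof.* Let $\bar z=\max_{t\le n}\lambda^{-t}\|z_t\|_{L^q}$, which is finite by induction. We have

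$$z_t=\eta\sum_{s<t}P^{t-1-s}(\alpha_s+\beta_sZ_s),\qquad\|\beta_sZ_s\|_{L^q}\le C\sqrt d\,\|\beta_s\|_{L^q}.$$

Apply the triangle inequality to the terms $\alpha_s$, and Burkholder's inequality for Hilbert space valued martingales to the terms $\beta_sZ_s$. This gives

$$\bar z\le\eta n\,(CKR\,\bar z+\theta)+C\eta\sqrt{nd}\,(CK\bar z+\theta).$$

Here $\eta n\le2M$ and $\eta\sqrt{nd}\le\sqrt{2M\eta d}$. For large $c_1$ and $C_0$, the coefficient of $\bar z$ on the right is at most $1/2$, and the claim follows. ∎

## Appendix B: Smoothness of the moments in matrix sensing

**Lemma B.1.** *Let $S=I$ and $k\ge2$, and fix the dimension. On the set where $U$ and $V$ have rank $k$ and different ranges, $g$ and $\Sigma$ have three derivatives in $U$, jointly continuous in $(U,V)$.*

*Proof.* Call an expression

$$\mathcal I=\mathbb E\big[p(a)\,\beta(z)\,h(u)\big]$$

*admissible* if $p$ is a polynomial whose coefficients are smooth in $(U,V)$, and $\beta,h$ are smooth away from the origin and positively homogeneous of integer degrees at least $-1$.

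*Admissible expressions are continuous.* Since the ranges differ, we can choose linearly independent functionals $z_1,z_2$ of $z$, and $u_1,u_2$ of $u$, such that $(z_1,z_2,u_1)$ and $(z_1,u_1,u_2)$ are both non-degenerate Gaussian vectors. This remains true for nearby $(U,V)$. We have

$$\frac1{\|z\|\|u\|}\le C\,|z_1z_2u_1|^{-1/3}\,|z_1u_1u_2|^{-1/3}.$$

By Cauchy–Schwarz, the left side is locally uniformly bounded in $L^q$ for every $q<3/2$. The integrand of $\mathcal I$ is therefore uniformly integrable, and $\mathcal I$ is continuous.

*There are two ways to differentiate.* Since $k\ge2$, a function that is smooth away from the origin and homogeneous of non-negative degree has a locally integrable gradient. Consider the derivative of $\mathcal I$ along $U+tX$.

- If $\deg h\ge0$, we differentiate under the expectation.
- If $\deg\beta\ge0$, we substitute $a'=(I+tU(U^\top U)^{-1}X^\top)a$. Then $(U+tX)^\top a=U^\top a'$. The derivative now falls on $\beta$, $p$ and the Gaussian density, and leaves $h$ unchanged.

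In each case, the integrand is absolutely continuous in $t$ for almost every value of the integration variable. The $L^q$ bound above and Fubini's theorem justify the differentiation. The result is a sum of admissible expressions in which $\deg\beta+\deg h$ has dropped by at most one.

The entries of $g$ and of the second moment of $G$ are sums of admissible expressions with $\deg h\ge0$ and $\beta\in\{1,\|z\|\}$. If $\beta=1$, the second rule can be used indefinitely. If $\beta=\|z\|$, the sum of the degrees starts at one or more. One of the two rules applies whenever this sum is at least $-1$, so three derivatives can be taken. ∎
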